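# Linear Support with Sublinear Cost per Weight for Multi-Objective Coordination Graphs of Bounded Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that must plan before it learns the weights of its objectives needs a *convex coverage set* (CCS). For coordination graphs with $n$ agents, *variable elimination linear support* (VELS) finds the CCS using $O(nQ)$ solver time, where $Q$ counts the CCS vectors and their corner weights. We improve this bound for integer payoffs and a fixed number of objectives $d$, number of actions $q$ and induced width $w$. Up to factors polynomial in the bit length, our algorithm solves the same scalarized problems exactly in time $nQ^{1-\delta}$ for every $\delta<1/\alpha$, where $\alpha$ is the exponent of the worst-case growth of the CCS in $n$. No algorithm achieves $\delta>1/\alpha$. We prove that $\alpha$ is finite and equals $(1+o(1))(d-1)w\log_2 q$ as $w\to\infty$. For $d\le3$ the new bound also covers all work outside the solver, and for every $d$ we obtain a total runtime whose exponent in $n$ is arbitrarily close to $\alpha$. Under the Strong Exponential Time Hypothesis, time $n+Q^{O(1)}$ is impossible at sufficiently large constant width.

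**Keywords:** Multiple objectives, coordination graphs, parametric optimization

## 1. INTRODUCTION

Large teams of agents can coordinate efficiently when each payoff depends on only a few of them. If the graph of these dependencies has small induced width, *variable elimination* (VE) finds a best joint action in time linear in the number of agents $n$.

With several objectives, one joint action may not be enough. A producer who will learn its selling prices only at the last moment needs a good plan for every price vector. The payoff vectors of these plans form the *convex coverage set* (CCS) of a *multi-objective coordination graph* (MO-CoG).

Roijers, Whiteson and Oliehoek [16, 17] compute the CCS with *variable elimination linear support* (VELS), which runs VE at a sequence of well-chosen weights. Their main complexity result [16, Theorem 4] bounds the runtime by the cost of VE times

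$$Q=|CCS|+|\mathcal W_{CCS}|,$$

where $\mathcal W_{CCS}$ is the set of corner weights. At fixed width and number of actions this is $O(nQ)$. Every weight is charged a full pass over the graph, although small parts of the graph return the same few answers again and again.

We propose *cached VELS* (CVELS), which reuses these answers. Assume integer payoffs, fix the number of objectives $d$, the number of actions $q$ and the width $w$, and let $\tilde O$ hide factors polynomial in the bit length. CVELS reduces the solver time to

$$\tilde O(nQ^{1-\delta})\qquad\text{for every }\delta<1/\alpha,$$

where $\alpha$ is the exponent with which the CCS can grow in $n$. Its answers are exact, so it keeps the anytime guarantees of VELS. Like the bound of [16], ours omits the overhead of choosing the weights. A second outer loop accounts for all overhead. It attains the same bound for $d\le3$, and total time $\tilde O(n^{\alpha+\gamma})$ for every $d$ and every $\gamma>0$.

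The threshold $1/\alpha$ is optimal. This holds separately for every class of bounded-width graphs that is closed under subgraphs and disjoint unions. For the class of all graphs of width at most $w$, with $K=q^{\max\{1,w-1\}}$, we prove

$$\max\{1,\ \log_2K-\log_2\log_2K-3\}\ \le\ \frac{\alpha}{d-1}\ \le\ (w+1)\log_2q+3. \tag{1}$$

Finally, for $K\ge256$ and under the Strong Exponential Time Hypothesis, allowing an additive polynomial in $Q$ cannot raise $\delta$ to $8/\log_2K$.

## 2. BACKGROUND

We first fix notation, and then review earlier methods and the two published tools that our proofs use.

### 2.1 MO-CoGs

A MO-CoG has $n$ agents with at most $q$ actions each, and local payoff functions $\mathbf u^e$ with distinct scopes. Their values lie in $\mathbb Z^d$, with entries at most $U$ in absolute value. A joint action $\mathbf a$ earns $\sum_e\mathbf u^e(\mathbf a_e)$, and $\mathcal V$ is the set of these payoff vectors.

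Two agents are adjacent if they share a scope. We assume that this graph has treewidth at most $w$, that is, induced width at most $w$ under some elimination order. A tree decomposition of width $w$, with $O(n)$ bags and maximum degree three, can then be found in linear time [3].

Throughout, $d\ge2$, $q\ge2$ and $w\ge1$ are constants, $D=d-1$ and $B=\log_2(nU+2)$. We count bit operations, and $\tilde O$ hides a factor $B^{O(1)}$. Hidden constants and exponents may depend on all fixed parameters.

Let $u^*(\mathbf w)=\max_{\mathbf u\in\mathcal V}\mathbf w\cdot\mathbf u$. We take the CCS to be the set of vectors that are the unique maximizer for some $\mathbf w$ in the weight simplex. It is the smallest subset of $\mathcal V$ that attains $u^*$ on the whole simplex.

The CCS divides the simplex into convex cells, one per vector, whose vertices are the *corner weights*. A *flag* of a subdivision or polytope is a maximal chain of its faces. We write $F$ for the number of flags of this subdivision, and $\Phi(P)$ for the number of flags of a polytope $P$. Always $Q\le2F$. For $d\le3$, Euler's formula gives $F=O(|CCS|)$.

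*Definition 1.* A *class* $\mathcal G$ is a family of graphs of treewidth at most $w$ that contains the one-vertex graph and is closed under subgraphs and disjoint unions. A number $\beta$ is *admissible* if $|CCS|=\tilde O(n^\beta)$ for MO-CoGs with graph in $\mathcal G$. The *growth exponent* $\alpha=\alpha(\mathcal G)$ is the infimum of the admissible numbers.

Every class has $\alpha\ge D$. To see this, write weights as multiples of $(\lambda_1,\dots,\lambda_D,1)$. For each $i\le D$ and $j\le m$, take an isolated agent that chooses between scalarized payoffs $0$ and $2\lambda_i-2j+1$. The CCS has $(m+1)^D$ vectors.

### 2.2 Methods

The outer loop of VELS is *optimistic linear support* (OLS) [16]. It calls an exact solver at the corner weights of the vectors found so far, never twice at the same weight. If the solver breaks ties lexicographically, each call finds a new CCS vector or confirms a final corner weight. There are therefore at most $Q$ calls. The Eisner–Severance method [7] and the dual Benson method [4] also solve a scalarized problem for each output vector. Convex multi-objective variable elimination [15] instead builds local coverage sets, and its cost depends on their sizes.

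Computing a CCS is parametric optimization with $D$ parameters. For one parameter and bounded treewidth, Fernández-Baca and Slutzki [9] proved polynomial bounds on the number of optimal solutions and the time to list them. Eppstein [8] obtained such bounds for the closure problem and left the case of several parameters open. With several parameters, Chillara, Gajjar and Raja [6] bound the number of shortest paths by $n^{O(D\log n)}$. Michini and Wang [13] give bounds and query structures for polytopes with few edge directions and for lattice polytopes with short objective vectors.

We use the following results.

**Fact 1** [11, Theorem 6.4.9]. *Suppose that a polyhedron is defined by rational inequalities of at most $L$ bits each and is given by a separation oracle. A rational linear function can be optimized over it exactly, using a number of bit operations and oracle calls polynomial in $L$, the dimension and the size of the function.*

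**Fact 2** [10]. *For every integer $r\ge1$, a tree with $N$ nodes and maximum degree three can be partitioned in linear time into $O(1+N/r)$ connected pieces, each with at most $r$ nodes and at most three edges to other pieces.*

## 3. CACHED LINEAR SUPPORT FOR MO-COGS

We build CVELS in three steps: a cache that can be placed in front of any exact solver, a version of VE that uses many such caches, and the outer loop.

### 3.1 A Cache for Scalarized Solutions

Storing past solutions is easy. The difficulty is to identify an optimal one for a new weight without calling the solver. We adapt the walk toward the boundary of a polytope that Arya, da Fonseca and Mount use for approximate membership [1]. Our count of its states is a discrete counterpart of the bound of Vernicos and Walsh on Hilbert volume in terms of flags [18].

Fix a payoff vector $\mathbf u^0\in\mathcal V$ and define the *padded polytope*

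$$P=\operatorname{conv}(\mathcal V)-\mathbf u^0+[-1,1]^d .$$

This is the payoff hull of a MO-CoG with $d$ extra isolated agents. It has integer vertices, and $[-1,1]^d\subseteq P\subseteq[-M,M]^d$ for a known integer $M=2^{O(B)}$.

A solver for arbitrary real-signed weights gives an *oracle* that returns an integer point of $P$ maximizing a given direction. The oracle subtracts $\mathbf u^0$ from the solver's answer and adds a sign vector. If such a point is optimal in $P$ for some other direction, then the payoff vector it came from is optimal in $\mathcal V$ for that direction.

The cache works in the polar polytope $P^\circ=\{x:x\cdot u\le1\text{ for all }u\in P\}$, which has $\Phi(P)$ flags and lies in the $\ell_1$ unit ball. The oracle solves the separation problem for $P^\circ$, so Fact 1 applies. For $x\in P^\circ$ and $u\in P$, define the *slack* and the *depth* by

$$s_u(x)=1-x\cdot u\in[0,M+1],\qquad \eta(x)=\min_{u\in P}s_u(x)\in[0,1].$$

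**Rounding.** Let $x\ne0$ be an interior point of $P^\circ$. Put $v_0=0$ and $y_1=x/(1-\eta(x))$, which is a boundary point. Given $y_i$, let $G_i$ be the smallest face containing it, and let $v_i$ be the lexicographically least vertex of $G_i$. If $y_i=v_i$, stop. Otherwise let $y_{i+1}$ be the point where the ray from $v_i$ through $y_i$ leaves $G_i$.

The faces strictly decrease, so this writes $x$ as a convex combination $\sum_{i=0}^k\mu_iv_i$ with $k\le d$ and $\mu_0=\eta(x)$. Let $\mu_i'$ be the least integer power of $1.1$ that is at least

$$\max\Big\{\mu_i,\ \frac{\eta(x)}{10d(M+1)}\Big\},$$

and define $\operatorname{round}(x)=\sum_i\mu'_iv_i\big/\sum_i\mu'_i$.

**Probes.** An interior point $z$ defines a norm $\|y\|_z=\max_{u\in P}|y\cdot u|/s_u(z)$. For $i=1,\dots,d$, choose $e_i$ orthogonal to $u_1,\dots,u_{i-1}$ with $\|e_i\|_z=1$, and choose an integer point $u_i\in P$ that attains this norm. We call $u_1,\dots,u_d$ the *probes* of $z$. They play the role of a barycentric spanner [2]. Define

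$$\operatorname{key}_z(x)=\Big(\big\lfloor 2^{d+4}s_{u_i}(x)/s_{u_i}(z)\big\rfloor\Big)_{i=1}^d .$$

**Queries.** The *states* of the cache are the origin and the rounded points created so far. Each state $z$ stores its probes, its depth, and the oracle's answer $u(z)$ for direction $z$. Thus $s_{u(z)}(z)=\eta(z)$.

Fix an integer $L\ge\max\{2,\log_2M\}$ and put $\tau_0=2^{-2L-1}$. Algorithm 1 answers a nonzero integer direction $\mathbf w$ with $\|\mathbf w\|_1\le2^L$. For $\mathbf w=0$, any answer is optimal. The states and the table `next` persist between queries.

```
Algorithm 1: Query(w)
1  x ← w / (2M‖w‖₁);  z ← 0
2  while η(z) ≥ τ₀/2 do
3      x ← (1 + η(z)/4) · x
4      if next[z, key_z(x)] is undefined then
5          next[z, key_z(x)] ← round(x)     // create this state if new
6      z ← next[z, key_z(x)]
7  return u(z)
```

Once the origin has been initialized, only line 5 uses the oracle.

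### 3.2 Cached Variable Elimination

Assign each local payoff function to one bag that contains its scope. Suppose that at most $T\ge2$ weights will be asked, and put $r=\lceil T^{1/J}\rceil$ for a constant $J$ chosen later. If $T$ is unknown, we double a guess and rebuild whenever the guess is exceeded.

The bags are the *clusters* of level $0$. Applying Fact 2 to the tree of level-$j$ clusters gives those of level $j+1$. We stop at the least level $\ell$ with $r^\ell\ge\min\{n,T\}$, so that $\ell\le J$ and $r^\ell\le rn$. Level $j\le\ell$ has $O(1+n/r^j)$ clusters, each with at most $r^j$ bags and at most $r$ children. We add a root whose children are all the clusters of level $\ell$.

A *boundary agent* of a cluster occurs in bags both inside and outside it. There are at most $3(w+1)$ of them. Fixing their actions turns the payoff functions of the cluster into a *subproblem*, which is a MO-CoG on a subgraph of the original graph. Each cluster has $O(1)$ subproblems. Every subproblem below the root gets its own cache.

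The solver behind a cache of level $0$ enumerates joint actions. At higher levels, and at the root, the solver queries the caches of all subproblems of all children and combines their answers with VE.

Each answer is a payoff vector together with pointers to the answers it was built from. The corresponding joint action can be expanded on demand in time $\tilde O(n)$. Our runtimes are for this representation, since writing out every joint action would itself take time $n|CCS|$.

### 3.3 The Outer Loop

CVELS is OLS with the root solver in place of VE. By Cramer's rule, each weight chosen by OLS scales to an integer vector $\mathbf w$ of $O(B)$ bits. We break ties by asking for

$$\Lambda^d\mathbf w+(\Lambda^{d-1},\dots,\Lambda,1),\qquad\Lambda=4M.$$

The unique maximizer for this direction is the lexicographically greatest vector that is optimal for $\mathbf w$. It belongs to the CCS because the direction is positive.

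To control all overhead, we can replace OLS by a *flag traversal*, a form of gift wrapping. Consider the pointed cone

$$E=\{(x,y)\in\mathbb R^d\times\mathbb R: x\ge0,\ y\ge u^*(x)\},$$

for which the root solver provides separation. Its nonvertical facets give the CCS, and its nonvertical extreme rays give the corner weights. Start from the flag of vertical faces obtained by setting the coordinates of $x$ to zero one at a time. Then search the graph in which two flags are adjacent if they differ in exactly one face. Each face is stored as its linear span in reduced row echelon form.

## 4. ANALYSIS

We show that CVELS is exact, bound its runtime, prove that the exponent is optimal, and compare it with other methods.

### 4.1 Correctness

**Lemma 1.** *Let $x\neq0$ and $z$ be interior points of $P^\circ$.*

*(a) For every $u\in P$, the ratio $s_u(\operatorname{round}(x))/s_u(x)$ lies in $[1/1.21,\,1.21]$.*

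*(b) If $\operatorname{key}_z(x)=\operatorname{key}_z(x')$, then $|s_u(x)-s_u(x')|\le s_u(z)/16$ for every $u\in P$.*

*Proof.* (a) Slacks are affine and lie in $[0,M+1]$, so

$$s_u(x)\le\sum_i\mu'_is_u(v_i)\le1.1\big(s_u(x)+\eta(x)/10\big)\le1.21\,s_u(x).$$

The case $u=0$ gives $1\le\sum_i\mu_i'\le1.21$. Dividing proves the claim.

(b) The matrix with entries $e_j\cdot u_i/s_{u_i}(z)$ is triangular, with diagonal entries $\pm1$ and all entries in $[-1,1]$. Hence the $e_j$ form a basis, and we can write $x-x'=\sum_jc_je_j$. Equality of the keys gives $|c_i|\le2^{-d-4}+\sum_{j<i}|c_j|$. Therefore $\|x-x'\|_z\le\sum_j|c_j|\le1/16$. □

**Theorem 1.** *Algorithm 1 stops after $O(L)$ iterations and returns a maximizer of $\mathbf w$ over $P$. Consequently, CVELS computes the CCS with either outer loop.*

*Proof.* We show that whenever line 2 is reached,

$$\tfrac12s_u(z)\le s_u(x)\le2s_u(z)\qquad\text{for all }u\in P. \tag{2}$$

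This holds initially because $|x\cdot u|\le1/2$.

Line 3 produces a point $x^+$ with $s_u(x^+)=s_u(x)+\tfrac14\eta(z)(s_u(x)-1)$. Since $\eta(z)\le\min\{1,2s_u(x)\}$, this lies between $\frac12s_u(x)$ and $\frac54s_u(x)$. Thus

$$\tfrac14s_u(z)\le s_u(x^+)\le\tfrac52s_u(z),\qquad\text{and so}\qquad\eta(x^+)\ge\tau_0/8. \tag{3}$$

The next state is $\operatorname{round}(x')$ for a point $x'$ that had the same key at $z$, in this query or an earlier one. That point also satisfied (3), so Lemma 1(b) gives $|s_u(x^+)-s_u(x')|\le s_u(x')/4$. Lemma 1(a) now restores (2), because $0.75/1.21>1/2$ and $1.25\cdot1.21<2$.

To bound the number of iterations, write $\eta=\eta(x)$. By (2), $\eta(z)\ge\eta/2$, so

$$1-\eta(x^+)\ge(1-\eta)(1+\eta/8),\qquad \eta(x^+)\le\eta\big(1-(1-\eta)/8\big).$$

Each iteration therefore multiplies $(1-\eta)/\eta$ by at least $9/8$. This ratio starts at $1/(2M)$ or more and never exceeds $8/\tau_0$. Hence there are $O(L)$ iterations.

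On termination, $x=\tau\mathbf w$ with $\tau\ge\tau_0$. For every vertex $u$ of $P$, (2) gives

$$\tau\,\mathbf w\cdot(u-u(z))=s_{u(z)}(x)-s_u(x)\le2\eta(z)<\tau.$$

The integer $\mathbf w\cdot(u-u(z))$ is therefore at most zero, and $u(z)$ is optimal.

Now consider a cluster. An agent that occurs in two children, or in one child and outside the cluster, is a boundary agent of every child in which it occurs. These children form a subtree. The boundary sets of the children thus form a tree decomposition of bounded width, and every other agent affects only one child. So VE combines the children's answers exactly, with $O(1)$ arithmetic operations per child. By induction on the level, the root solver is exact.

OLS is correct with an exact solver [16]. Flag traversal is correct because the flag graph of a pointed polyhedral cone is connected. □

With OLS, CVELS makes the same choices as VELS with lexicographic tie-breaking. Its intermediate results therefore have the same error bounds.

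### 4.2 Complexity

We first show that a cache calls its solver a limited number of times, however often it is queried.

**Lemma 2.** *One query takes $L^{O(1)}$ bit operations and oracle calls, on directions of $L^{O(1)}$ bits. Any sequence of queries makes at most $\Phi(P)L^{O(1)}$ oracle calls in total.*

*Proof.* By (3), we round only points of depth $2^{-O(L)}$. Each $\mu_i'$ therefore has $O(L)$ possible values, and every state has $O(L)$ bits. The vertices $v_i$ are determined by a chain of proper faces, and there are at most $2^d\Phi(P)$ such chains. Hence there are $O(\Phi(P)L^{d+1})$ possible states. By (3), each state has $O(1)$ possible keys, so line 5 runs $O(\Phi(P)L^{d+1})$ times in total.

The point $x$ always has $O(L^2)$ bits. Line 5 needs only $O(1)$ linear programs:

- The smallest face containing $y$ is parallel to the span of $\{v:y\pm v\in P^\circ\}$. This span is found one direction at a time, by maximizing linear forms that vanish on the directions already found.
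- Lexicographic minima and exit points of rays are given by linear programs.
- The number $1/\|e\|_z$ is the largest $\tau$ with $z\pm\tau e\in P^\circ$. The oracle's answer at whichever endpoint lies on the boundary attains the norm.

Fact 1 and Theorem 1 complete the proof. □

Next we bound the growth exponent. For $d=2$ the argument is the separator recursion of [8, 9]. For larger $d$, we run the recursion on $D$ instances at once. The step that reduces many summands to $D$ is in the spirit of Weibel's relation for Minkowski sums [19].

**Theorem 2.** *Every MO-CoG of treewidth at most $w$, even with real payoffs, satisfies*

$$|CCS|\le(2n)^{D((w+1)\log_2q+3)}.$$

*Proof.* Call $\lambda\mapsto u^*(\lambda,1)$, on $\mathbb R^D$, a *value function*. The *cells* of a convex piecewise linear function are the maximal open regions on which it is affine. Each CCS vector gives a cell. Let $N(m)$ be the largest number of cells of a sum of $D$ value functions, each from an instance with real payoffs, treewidth at most $w$ and at most $m$ agents. Then $N(0)=1$ and $|CCS|\le N(n)$.

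We claim that a sum of $3D$ such functions $f_i$ has at most $\binom{3D}{D}N(m)$ cells. Its cells are the nonempty intersections of cells of the $f_i$. Choose a closed box $\Omega$ whose interior meets all of them, and translate each $f_i$ by a small generic vector. The functions remain value functions, and all these intersections still meet the interior of $\Omega$. Moreover, at any point at most $D$ of the functions fail to be locally affine, because $D+1$ generically translated hyperplanes have no common point.

For one of these cells $C$, let $p$ be the lexicographically least point of $\overline C\cap\Omega$. Choose a set $I$ of $D$ indices such that all other functions are affine near $p$. Let $C_I\supseteq C$ be the corresponding cell of $\sum_{i\in I}f_i$. The sets $\overline C$ and $\overline{C_I}$ agree near $p$, so by convexity $p$ is also the least point of $\overline{C_I}\cap\Omega$. Thus $(I,C_I)$ determines $p$, which determines the cells of the other functions and hence $C$. This proves the claim.

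An instance with at most $m$ agents has a bag whose removal leaves components of size at most $m/2$. These can be arranged in three groups of size at most $m/2$, by merging the two smallest groups while four or more remain. Fix the actions in such a bag in each of the $D$ instances. This expresses their sum as a maximum of at most $q^{D(w+1)}$ functions, each a sum of $3D$ value functions on at most $m/2$ agents.

A maximum of convex piecewise linear functions has no more cells than its arguments have together. Therefore

$$N(m)\le q^{D(w+1)}\,8^D\,N(\lfloor m/2\rfloor).$$

At most $\log_2(2n)$ applications give the result. □

Lemma 2 counts flags, whereas Definition 1 counts vectors. Converting one into the other with the upper bound theorem for polytopes would multiply the exponent by $\lfloor d/2\rfloor$. The next lemma avoids this loss: the flags of one instance can be encoded as vertices of a few perturbed copies of it.

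**Lemma 3.** *If $\beta$ is admissible for $\mathcal G$, then every MO-CoG with graph in $\mathcal G$ satisfies $F\le\Phi(P)=\tilde O(n^\beta)$.*

*Proof.* The normal fan of $P$ is the common refinement of the orthants and the normal fan of $\operatorname{conv}(\mathcal V)$. This gives $F\le\Phi(P)$.

By permuting and negating objectives, at the cost of a factor $2d$, it suffices to count flags $G_0\subset\dots\subset G_D$ of $P$ whose facet has an outer normal $(\nu,1)$. Write $\bar u$ for the first $D$ coordinates of $u$. This projection is injective on $G_D$. Put $R=2^D$ and $\theta=(1,4M,\dots,(4M)^{D-1})$, so that $\theta\cdot\bar u$ takes distinct values on the vertices of $G_D$.

*Claim.* For each $j\le D$, there is a nonempty open set of $y\in\mathbb R^D$ with the following two properties.

- For $i=1,\dots,R$, the function $(y+i\theta)\cdot\bar u$ has a unique maximizer $p_i$ on $G_j$.
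- Each of the sets $G_0,\ G_1\setminus G_0,\ \dots,\ G_j\setminus G_{j-1}$ contains $p_i$ for at least $2^{D-j}$ indices $i$.

The claim is trivial for $j=0$. Suppose that it holds for $j-1$. Choose $e$ such that $e\cdot\bar u$ is constant on $G_{j-1}$ and larger on the rest of $G_j$, and replace $y$ by $y+\tau e$. Index $i$ keeps its maximizer $p_i$ for $\tau<\tau_i$, and has all its maximizers outside $G_{j-1}$ for $\tau>\tau_i$, where

$$\tau_i=\min_u\ (y+i\theta)\cdot\frac{\bar p_i-\bar u}{e\cdot(\bar u-\bar p_i)}$$

and $u$ ranges over the vertices of $G_j$ outside $G_{j-1}$.

An equality $\tau_i=\tau_{i'}$ with $i\ne i'$ implies one of finitely many equations $(y+i\theta)\cdot g=(y+i'\theta)\cdot g'$ with $\theta\cdot g\ne0$. Such an equation is impossible if $g=g'$, and otherwise confines $y$ to a hyperplane. So for generic $y$ the thresholds are distinct. Choose $\tau$ so that exactly $2^{D-j}$ of them are passed, and perturb $y+\tau e$ to make all maximizers unique. Each old set retains at least $2^{D-j+1}-2^{D-j}$ indices. This proves the claim.

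Take the tuple $(p_1,\dots,p_R)$ for $j=D$. It determines the flag up to $R^d$ choices, because one point from each of $G_0,G_1\setminus G_0,\dots,G_j\setminus G_{j-1}$ together span the affine hull of $G_j$.

For every sufficiently small $\rho>0$, the point $\lambda=\nu+\rho y$ has the following property:

$$p_i\text{ is the unique maximizer of }(\lambda+i\rho\theta,1)\text{ over }P,\quad\text{for all }i. \tag{4}$$

Condition (4) is a system of strict linear inequalities in the $d$ unknowns $(\lambda,\rho)$, with integer coefficients of $O(B)$ bits. By Fourier–Motzkin elimination, the feasible values of $\rho$ form an open interval whose finite endpoints have $O(B)$ bits. Hence a single power of two $\rho=2^{-O(B)}$ is feasible for the tuples of all flags.

Define invertible linear maps $A_iu=(\bar u,\ u_d+i\rho\,\theta\cdot\bar u)$. By (4), $\sum_iA_ip_i$ is a vertex of the Minkowski sum $\sum_iA_iP$. A vertex of a Minkowski sum has a unique decomposition, so it determines the tuple.

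Finally, $\rho^{-1}\sum_iA_iP$ is the payoff hull of a MO-CoG on $R$ disjoint copies of the padded graph. That graph is in $\mathcal G$ and has $R(n+d)$ agents, and the payoffs are integers of $O(B)$ bits. Each vertex of the hull belongs to the CCS after one of the $2^d$ sign changes of the objectives. There are therefore $\tilde O(n^\beta)$ vertices. □

We can now prove the main result.

**Theorem 3.** *Fix $d,q,w$, a class $\mathcal G$, and $0<\delta<1/\alpha(\mathcal G)$. For a suitable constant $J$, the following hold for all MO-CoGs with integer payoffs and graph in $\mathcal G$.*

*(a) CVELS answers the first $T$ solver calls of OLS in total time $\tilde O(nT^{1-\delta})$. In particular, its solver time for the full CCS is*

$$\tilde O\big(n\,(|CCS|+|\mathcal W_{CCS}|)^{1-\delta}\big).$$

*(b) With flag traversal, it computes the CCS and all corner weights in time $\tilde O(nF^{1-\delta})$, all overhead included. For $d\le3$ this is $\tilde O(n|CCS|^{1-\delta})$.*

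*Proof.* Choose an admissible $\beta<1/\delta$, and choose $J$ with $2/J\le1/\beta-\delta$. Consider $T$ calls to the root solver, with weights of $B^{O(1)}$ bits.

By Lemma 2, the bit length of the directions grows polynomially from one level to the level below. There are at most $J+1$ levels of caches, so each cache can use $L=B^{O(1)}$. For the same reason, each cache receives $\tilde O(T)$ queries.

A subproblem of level $j$ has $O(r^j)$ agents and its graph is in $\mathcal G$. By Lemmas 2 and 3, its solver is called

$$\tilde O\big(\min\{T,r^{j\beta}\}\big)\le\tilde O\big(r^jT^{1-1/\beta}\big)$$

times, where we used $\beta\ge1$. Each call costs $\tilde O(r)$, counting its queries to the children but not the solver calls that these trigger. Since $r^j\le rn$, the whole of level $j$ costs

$$\tilde O\big((1+n/r^j)\cdot r\cdot r^jT^{1-1/\beta}\big)\le\tilde O\big(r^2nT^{1-1/\beta}\big)\le\tilde O(nT^{1-\delta}).$$

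The root costs $\tilde O(T(1+n/r^\ell))=\tilde O(T+n)$. Building the clusters and their vectors $\mathbf u^0$ costs $\tilde O(n)$. Summing over the doubling phases gives $\tilde O(nT^{1-\delta}+T)$. If $T=\tilde O(F)$, then Lemma 3 gives $T^\delta=\tilde O(n)$, and the second term is absorbed by the first.

Part (a) follows because $T\le Q\le2F$.

For (b), a flag of $E$ consists of a chain of nonvertical faces followed by a chain of vertical ones. The former correspond to faces of the weight subdivision, and there are $2^d$ of the latter. So $E$ has $O(F)$ flags.

To move to an adjacent flag, take consecutive faces $G^-\subset G\subset G^+$, allowing $G^-=\{0\}$ and $G^+=E$. Modulo the span of $G^-$, the face $G^+$ is a pointed planar cone, and $G$ is one of its two rays. Choose coordinates $(\psi,\phi)$ in which this ray is the positive $\psi$-axis and the cone lies in $\phi\ge0$. The signs are found by linear programming. Minimizing $\psi$ over $G^+\cap\{\phi=1\}$ then gives the other ray.

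By Fact 1, each flag costs $\tilde O(1)$ operations and root calls. Hence $T=\tilde O(F)$, and the overhead is also $\tilde O(F)$. □

Let $\beta$ tend to $\alpha$ and $\delta$ to $1/\alpha$. Lemma 3 and Theorem 3(b) then give the following.

**Corollary 1.** *Under the same assumptions, for every fixed $\gamma>0$ the CCS and its corner weights can be computed in total time $\tilde O(n^{\alpha+\gamma})$.*

### 4.3 Optimality

**Theorem 4.** *Let $0<\delta\le1$. If an algorithm outputs the CCS of every MO-CoG over $\mathcal G$ in time $\tilde O(nQ^{1-\delta})$, or merely $\tilde O(nF^{1-\delta})$, then $\delta\le1/\alpha(\mathcal G)$. The same holds for the solver time of OLS with any exact solver.*

*Proof.* Every CCS vector must be written down. By Lemma 3, if $\beta$ is admissible then so is $1+\beta(1-\delta)$. Hence $\alpha\le1+\alpha(1-\delta)$, and $\alpha$ is finite by Theorem 2. □

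To complete (1), we build instances whose optimal joint actions display the digits of the weight. The recursion is in the tradition of the parametric shortest path constructions of Carstensen [5] and Mulmuley and Shah [14].

We use local hard constraints freely. They can be enforced by a large penalty in every objective, which changes $B$ by only a constant factor. Recall that $K=q^{\max\{1,w-1\}}$.

**Lemma 4.** *A MO-CoG on a tree, with $m$ agents and at most $K$ actions each, can be converted in time $\tilde O(m)$ into one with the same CCS, $O(m)$ agents, at most $q$ actions each, and treewidth at most $w$.*

*Proof.* We may assume $w\ge2$. A *register* consists of $w-1$ agents that hold an element $x\in\mathbb Z_q^{w-1}$, and one agent that holds a stop bit. A *step* replaces one of these $w$ agents by a new agent, with payoffs and constraints that depend on all $w+1$. Any tree of steps has treewidth at most $w$.

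Represent each original agent by a register, forbidding unused values. Let $0=\sigma_0,\dots,\sigma_{K-1}$ list $\mathbb Z_q^{w-1}$ so that consecutive elements differ in one coordinate.

To simulate a payoff $\mathbf u(z,y)$ between a parent and a child, start from the parent's register and reset the stop bit. For $i=0,\dots,K-1$, take one step in which an unset bit may be set, earning $\mathbf u(x-\sigma_i,x)$. If $i<K-1$, take another step that adds $\sigma_{i+1}-\sigma_i$ to $x$ unless the bit is set. A set bit stays set, and the bit must be set at the end.

From the initial content $z$, exactly one feasible run ends with content $y$, and it earns $\mathbf u(z,y)$. The final register represents the child. □

**Theorem 5.** *The class of all graphs of treewidth at most $w$ satisfies (1).*

*Proof.* The upper bound is Theorem 2. For $K<64$ the lower bound is just $\alpha\ge D$, so assume $K\ge64$.

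First take two objectives and weights proportional to $(\lambda,1)$. Fix positive integers $b,t,h$ with $2bt\le K-2$. A *test point* is a number

$$\lambda=\sum_{i=0}^{th-1}j_i(2b)^{-i},\qquad j_i\in\{0,\dots,b-1\}.$$

Define $g_0=\lambda$ and $g_{i+1}=2b(g_i-j_i)$. Then $0\le g_i-j_i<1/2$.

An *$(i,k)$-reader* is a rooted tree instance with root actions $0,\dots,k$ and the following property. At every test point, the best payoff given root action $z$ is $H(\lambda)+zg_i$, where $H$ does not depend on $z$. A single agent with payoff $z\lambda$ is a $(0,k)$-reader. We use two operations. Each joins two copies of an $(i,k)$-reader, with roots $y$ and $y'$, to a new root $z$.

*Widening.* Let $z\in\{0,\dots,2k\}$, and force $y=\lfloor z/2\rfloor$ and $y'=\lceil z/2\rceil$. This gives an $(i,2k)$-reader.

*Shifting.* Suppose $b\le k<K$, and let $z\in\{0,\dots,k-b\}$. Multiply the first copy by $2K$, and add the payoffs $-Ky^2-zy$ and $-(y'-z)^2/2$. Apart from multiples of $H$, the two branches earn

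$$2K\Big(y\big(g_i-\tfrac z{2K}\big)-\tfrac{y^2}2\Big)\qquad\text{and}\qquad zg_i+(y'-z)g_i-\tfrac{(y'-z)^2}2 .$$

The unique integer nearest to each of $g_i-z/(2K)$ and $g_i$ is $j_i$. So the unique best choices are $y=j_i$ and $y'=z+j_i$, and both are available. The part of the total that depends on $z$ is $z(g_i-j_i)$. Multiplying all payoffs by $2b$ gives an $(i+1,k-b)$-reader with integer payoffs.

Start from a $(0,2bt)$-reader and perform $h$ rounds, each consisting of $t$ shifts and one widening. Fix the action of the final root to $0$. The result has fewer than $2^{(t+1)h+1}$ agents, at most $K-1$ actions per agent, and payoffs of $O(h)$ bits.

In every optimal joint action at a test point, each agent that served as $y$ in shift $i$ plays $j_i$. Different test points therefore need different CCS vectors.

For $d$ objectives, take $D$ disjoint copies, where copy $i$ reads $\lambda_i=w_i/w_d$, and apply Lemma 4 to each. We obtain $O(2^{(t+1)h})$ agents, $B=O(h)$ and $|CCS|\ge b^{thD}$. Letting $h$ grow gives

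$$\alpha\ge D\,\frac t{t+1}\log_2b .$$

Choose $t=\lceil\log_2K\rceil$ and $b=\lfloor(K-2)/(2t)\rfloor$. Then $b\ge K/(4\log_2K)$ and $\frac t{t+1}\log_2b\ge\log_2b-1$, which proves (1). □

Theorem 4 rests on instances with very large output, so it does not exclude a bound such as $\tilde O(n+Q)$. We exclude this conditionally, by splitting the variables of a formula as in [20]. The *Strong Exponential Time Hypothesis* (SETH) [12] asserts that for every $\xi>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\xi)N})$.

**Theorem 6.** *Assume SETH, and let $K\ge256$ and $8/\log_2K\le\delta\le1$. For no constant $C$ can the CCS of all MO-CoGs of treewidth at most $w$ be computed in time $\tilde O(nQ^{1-\delta}+Q^C)$.*

*Proof.* It suffices to treat $d=2$, since adding zero objectives increases $Q$ by only $d-2$.

Use the reader with $h$ rounds and $t=1$, where $b\ge K/8$ is the largest power of two with $2b\le K-2$. It has $O(4^h)$ agents. In each of its joint actions, the coefficient of $\lambda$ is $(2b)^h$ times an integer in $[0,K(5K)^h]$. This holds because each round multiplies the range of that integer by $2(2K+1)\le5K$.

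A *selector* is a path with one agent per option and the actions *before*, *chosen* and *after*. It is constrained so that exactly one option is chosen.

Take a $k$-CNF formula with $N$ variables and $c=N^{O(1)}$ literal occurrences. Identify $h\log_2b$ of the variables with the bits of the digits $j_i$. For each of the $2^N/b^h$ assignments to the other variables, build a gadget as follows.

- Each literal occurrence has its own reader, scaled by $\Lambda=(c+1)(2b)^h$.
- Each clause has a selector over its literals.
- Each selector agent is joined to one agent of its literal's reader. If the literal refers to a digit, this is an agent that displays that digit.
- Choosing a false literal costs $1$.

A top selector chooses one gadget. Join each clause selector to the top selector's agent for that gadget. Give every gadget agent an extra action *off*, with zero payoffs, which is forced exactly when its gadget is not chosen. The result is a tree with at most $K$ actions per agent, so Lemma 4 applies.

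At a test point, suboptimal play in a reader loses at least $\Lambda(2b)^{-h}>c$. The optimum is therefore $c\Lambda H(\lambda)$ minus the least number of violated clauses over all gadgets. So the formula is satisfiable exactly when $u^*(\lambda,1)=c\Lambda H(\lambda)$ at some test point.

Distinct CCS vectors have distinct coefficients of $\lambda$, so $Q\le(5K)^hN^{O(1)}$. Also $n\le2^N(32/K)^hN^{O(1)}$ and $B=O(N)$. Hence

$$nQ^{1-\delta}\le2^N\big(160\,(5K)^{-\delta}\big)^hN^{O(1)}\le2^N(5/8)^hN^{O(1)}.$$

Take $h=\lfloor\xi N\rfloor$, where $\xi>0$ satisfies $(5K)^{\xi\max\{C,2\}}\le\sqrt2$. Then $Q^C\le2^{N/2}N^{O(1)}$. The same bound covers the time to evaluate the CCS, and to compute $H$ by VE, at every test point. Since $\xi$ does not depend on $k$, this contradicts SETH. □

### 4.4 Comparison to Alternative Methods

VELS, and any other method that runs VE afresh for each output vector [4, 7], spends $\Omega(n|CCS|)$ time. Theorem 3(a) divides the bound of [16, Theorem 4] by $Q^\delta$, up to factors polynomial in $B$. The same saving applies to runs that stop early, with the number of calls made in place of $Q$.

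By Theorem 2, every

$$\delta<\frac1{(d-1)\,((w+1)\log_2q+3)}$$

is allowed. With two objectives and binary actions, for example, this is every $\delta<1/(w+4)$. In terms of $n$ alone, the worst-case exponent of the solver time falls from $\alpha+1$ to $\alpha$, which is that of the output size.

The one-parameter bounds of [8, 9] are polynomial in $n$ but are not stated in terms of the actual output. Ours are sensitive to the output and hold for any fixed number of parameters. Unlike the bounds of [13], they require neither few edge directions nor small payoffs, since they depend only polylogarithmically on $U$.

## 5. DISCUSSION & CONCLUSIONS

At fixed width and fixed numbers of objectives and actions, the scalarized problems that arise in linear support can share their work. For integer payoffs, this lowers the solver time from $O(nQ)$ to $\tilde O(nQ^{1-\delta})$. The supremum of the achievable values of $\delta$ is the reciprocal of the growth exponent of the CCS, which we determined to leading order in the width.

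The results are asymptotic. The hidden factors include general linear programming at several nested levels, and we have not implemented CVELS. For $d\ge4$, the bound that includes all overhead is in terms of flags, which can outnumber the vectors and corner weights. It remains open whether $F$ can be replaced by $Q$ there, and whether the dependence on the bit length can be removed without changing the exponent.

## 6. REFERENCES

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *SODA*, 2017.

[2] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

[3] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25, 1996.

[4] F. Bökler and P. Mutzel. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In *ESA*, 2015.

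[5] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD thesis, University of Michigan, 1983.

[6] S. Chillara, K. Gajjar, and N. Raja. Shortest paths with linear edge weights. 2026. Result quoted from [13].

[7] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 23, 1976.

[8] D. Eppstein. The parametric closure problem. arXiv:1504.04073, 2015.

[9] D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *J. Algorithms*, 16, 1994.

[10] G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. *SIAM J. Comput.*, 26, 1997.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

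[13] C. Michini and Y. Wang. Polyhedral structures for parametric linear programs. arXiv:2612.23316, 2026.

[14] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 63, 2001.

[15] D. M. Roijers, S. Whiteson, and F. A. Oliehoek. Computing convex coverage sets for multi-objective coordination graphs. In *ADT*, 2013.

[16] D. M. Roijers, S. Whiteson, and F. A. Oliehoek. Linear support for multi-objective coordination graphs. In *AAMAS*, 2014.

[17] D. M. Roijers, S. Whiteson, and F. A. Oliehoek. Computing convex coverage sets for faster multi-objective coordination. *J. Artif. Intell. Res.*, 52:399–443, 2015.

[18] C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.

[19] C. Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete Comput. Geom.*, 47, 2012.

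[20] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348, 2005.
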